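# An Intermediate Value Criterion for Equilibrium Existence under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study existence of equilibrium in games whose players fear that their conjectures are misspecified. Action spaces are compact metric and payoffs are continuous. Formenti (2026) proved that a Robust Nash Equilibrium (R-NE), and hence a Self-Confirming Equilibrium under Model Misspecification (SCEM), exists when the players' statistical distances are all continuous or all multiples of relative entropy. He left open the case of general lower semicontinuous distances.

We show that lower semicontinuity is not enough: for suitable distances, an open set of $2\times2$ games has no R-NE. We then isolate an intermediate value property of the players' robust values which guarantees R-NE and SCEM for all payoffs. The property is necessary and sufficient for existence in all *extensions*. An extension adds finitely many players, about whom the incumbents have no doubts, and each of whom either has continuous robust values or shares an incumbent's doubts. Without added players, the property is sufficient but not necessary.

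The property holds when all distances obey the data processing inequality, when they are jointly convex and the game is finite, and in some cases where robust values are discontinuous. Finally, when every player has at least two actions, continuity of robust values is equivalent to the set of R-NE being nonempty and compact for all payoffs.

# 1. Introduction

This paper asks which attitudes toward model misspecification guarantee that a game has a steady state.

In the decision theory of Cerreia-Vioglio, Hansen, Maccheroni and Marinacci (2026), an agent who distrusts a model $q$ considers every alternative $p$, at a cost $c(p,q)$ called a statistical distance. Formenti (2026) brought such agents into games and defined R-NE and SCEM. His Theorem 2.19 gives existence for continuous distances. His Lemma 2.20 treats the Kullback–Leibler divergence separately, by an explicit formula. A statistical distance need only be lower semicontinuous, and he proposed that general case for future work.

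We answer with a characterization, Theorem 2.6. Equilibria exist in all games on all extensions of a given profile of distances if and only if averages of robust values have an intermediate value property along compact connected sets. Both of Formenti's existence results are special cases of the sufficiency part.

The plan is the following.

- Section 1.1 discusses earlier work, and Section 1.2 fixes notation.
- Chapter 2 gives the counterexample, the characterization and its consequences.
- Appendix A proves four auxiliary lemmas, and Appendix B proves the results of Chapter 2.

## 1.1 Existence, from Continuity to Connectedness

### Robust Games

In a R-NE, each pure action in use is optimal against the opponents' mixed actions. It is therefore an equilibrium in beliefs in the spirit of Crawford (1990), for the variational preferences of Maccheroni, Marinacci and Rustichini (2006). Crawford's existence theorem, like Formenti's, rests on continuity in beliefs. Lanzetti, Fricker, Bolognani, Dörfler and Paccagnan (2025) study a related notion, in which mixed actions are evaluated against an ambiguity set. They prove existence when this set varies continuously with its center.

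The closest result on continuity of robust values is Theorem 2.13 of Lacker (2015). It concerns divergences that are defined on all Polish spaces, convex in the first argument, infinite without absolute continuity, and subject to the data processing inequality. For these, joint lower semicontinuity is equivalent to continuity of the dual functional in the reference measure. Our Lemma 2.8(b) obtains that continuity on a single compact space, without convexity or absolute continuity.

### Fixed Points without Continuity

The theory of discontinuous games, for instance Reny (1999), places conditions on the payoffs of a given game. We look for a condition on distances that works for all payoffs.

Our condition comes from another tradition. Answering a question of Nash, Hamilton (1957) and Stallings (1959) extended Brouwer's theorem to maps whose graph over every connected set is connected. For real functions of one variable, Garrett, Nelms and Kellum (1971) described connected graphs through the continua that they must meet. Young (1907) gave a sequential test for the intermediate value property of Baire class one functions, which reappears in Theorem 2.11.

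Our sufficiency proof uses the continuum of fixed points of Browder (1960) and Mas-Colell (1974), obtained by the argument of Solan and Solan (2021). Our necessity proof uses a price-setting player, as in Arrow and Debreu (1954). It also encodes a fixed point problem as a game, as in McLennan and Tourky (2005) and Torres-Martínez (2006).

## 1.2 Mathematical Preliminaries and Notation

Let $X$ be a nonempty compact metric space. We write $C(X)$ for the continuous real functions with the supremum norm, and $\Delta(X)$ for the Borel probabilities with the weak* topology. Forming product measures is a continuous operation.

If $(\phi_n)$ is dense in the unit ball of $C(X)$, then $p\mapsto(2^{-n}\int\phi_n\,dp)_n$ embeds $\Delta(X)$ affinely and homeomorphically in $\ell^2$. We thus regard finite products of spaces $\Delta(X)$ and compact intervals as compact convex subsets of a Hilbert space, with norm $\|\cdot\|$. A *continuum* is a nonempty compact connected set.

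We write $\mathrm{Lip}(X)$ for the $1$-Lipschitz functions that vanish at a fixed base point. This is a compact convex subset of $C(X)$. The Kantorovich distance
$$D(p,q)=\max_{h\in \mathrm{Lip}(X)}\int h\,d(p-q)$$
metrizes $\Delta(X)$. It equals the least expected distance under a coupling of $p$ and $q$.

**Definition 1.1.** A *statistical distance* on $X$ is a jointly lower semicontinuous function $c:\Delta(X)\times\Delta(X)\to[0,+\infty]$ that vanishes exactly on the diagonal. The *robust value* of $h\in C(X)$ at $q\in\Delta(X)$ is
$$W_c(h,q)=\min_{p\in\Delta(X)}\Big\{\int h\,dp+c(p,q)\Big\}.$$

By Lemma A.1, $W_c$ is $1$-Lipschitz in $h$ and lower semicontinuous in $q$. The *neutral* distance $c^\infty$ is infinite off the diagonal, and its robust value is $\int h\,dq$.

Our examples use $c(p,q)=\lambda(q)\,\mathrm{KL}(p\|q)$, where $\lambda:\Delta(X)\to[1,3]$ is lower semicontinuous. This is a statistical distance. By Proposition 1.4.2 of Dupuis and Ellis (1997), its robust value is
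$$W_c(h,q)=-\lambda(q)\log\int e^{-h/\lambda(q)}\,dq. \tag{1.1}$$

# 2. Existence of Equilibrium under Model Misspecification

This chapter has four results. First, we show that equilibria can fail to exist (Section 2.1). Second, we characterize the distances for which they exist in all extensions (Sections 2.2 and 2.3). Third, we give primitive conditions for continuity of robust values and determine what this stronger property adds (Section 2.4). Fourth, we make the criterion explicit for two classes of two-player environments (Section 2.5).

## 2.1 Games with Statistical Distances

A *frame* is a tuple $\mathcal F=(I,(A_i,c_i)_{i\in I})$, where:

- $I$ is a finite set of at least two player roles;
- $A_i$ is a nonempty compact metric space of actions;
- $c_i$ is a statistical distance on $A_{-i}=\prod_{j\in I\setminus\{i\}}A_j$.

A *game on $\mathcal F$* is a profile of continuous payoffs $u_i:\prod_jA_j\to\mathbb R$. Put $S=\prod_{i\in I}\Delta(A_i)$. For $\alpha\in S$, let $\alpha_{-i}=\bigotimes_{j\ne i}\alpha_j$ and $W_i(h,\alpha)=W_{c_i}(h,\alpha_{-i})$.

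For SCEM, each role also has a Borel feedback function $f_i$ on action profiles. It has a class of admissible nonempty compact sets $Q\subseteq\Delta(A_{-i})$, which includes the singletons. Each admissible $Q$ carries a monotone aggregator $J_{i,Q}$ on the bounded Borel functions on $Q$, which maps each constant function to its value.

**Definition 2.1** (Formenti, 2026). Let $\alpha\in S$.

1. The profile $\alpha$ is a *R-NE* if, for each $i$, every $a_i\in\operatorname{supp}\alpha_i$ maximizes $b\mapsto W_i(u_i(b,\cdot),\alpha)$.
2. The profile $\alpha$ is a *SCEM* if, for each $i$ and $a_i\in\operatorname{supp}\alpha_i$, some admissible $Q$ has two properties. The action $a_i$ maximizes $b\mapsto J_{i,Q}\big(W_{c_i}(u_i(b,\cdot),\cdot)\big)$, and every $q\in Q$ gives $f_i(a_i,\cdot)$ the same law as $\alpha_{-i}$ does.

The set $Q=\{\alpha_{-i}\}$ always has the second property, and it is the only such set if $f_i(a)=a_{-i}$. Hence, as in Theorems 2.17 and 2.22 of Formenti (2026),
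$$\text{R-NE}\subseteq\text{SCEM},\qquad\text{with equality if } f_i(a)=a_{-i}\text{ for all } i. \tag{2.1}$$

**Example 2.2** (Nonexistence). Consider the game

| | $L$ | $R$ |
|---|---|---|
| $H$ | $(\log 9,\ 0)$ | $(0,\ 1)$ |
| $T$ | $(\log 2,\ 1)$ | $(\log 2,\ 0)$ |

Identify a mixed action of player 2 with the probability $q$ of $L$. Let $c_2=\mathrm{KL}$ and $c_1=\lambda(q)\mathrm{KL}$, where $\lambda(q)=1$ for $q\le\frac12$ and $\lambda(q)=2$ for $q>\frac12$. The robust value of $T$ is $\log2$. By (1.1), that of $H$ is
$$-\log\big(1-\tfrac89q\big)\le\log\tfrac95\quad\text{if } q\le\tfrac12,\qquad -2\log\big(1-\tfrac23q\big)>\log\tfrac94\quad\text{if } q>\tfrac12 .$$

Against a pure action, the robust values of player 2 are her payoffs. So in a R-NE, $q\le\frac12$ forces $T$, which forces $q=1$. Likewise $q>\frac12$ forces $H$, which forces $q=0$. There is no R-NE, and by (2.1) there is no SCEM under full feedback.

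Every comparison above has a margin of at least $\log\frac{10}9>\frac1{10}$. The conclusion therefore survives any change of at most $\frac1{20}$ in each payoff.

## 2.2 Average Values, Cliffs, and Extensions

The trouble in Example 2.2 is that player 1 passes from one strict preference to the opposite one without being indifferent in between. We now state this obstruction in general.

**Definition 2.3.** A role $i$ is *regular* if $W_i(h,\cdot)$ is continuous on $S$ for every $h\in C(A_{-i})$. An *average value* of $\mathcal F$ is a function
$$\sigma(\alpha)=\sum_{i\in I}\int W_i(h,\alpha)\,\mu_i(dh),\qquad \alpha\in S, \tag{2.2}$$
where each $\mu_i$ is a Borel probability on $C(A_{-i})$ with compact support.

Average values are bounded, and they are lower semicontinuous by Fatou's lemma. Taking $\mu_i=\delta_0$ removes role $i$ from the sum.

**Definition 2.4.**

1. The frame has the *intermediate value property* if the following holds for every average value $\sigma$. Each continuum in $S\times\mathbb R$ that contains a point $(\alpha,y)$ with $y<\sigma(\alpha)$ and a point with $y>\sigma(\alpha)$ also contains a point with $y=\sigma(\alpha)$.
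2. A *cliff* consists of an average value $\sigma$ and a bounded continuous path $\gamma(s)=(\alpha^s,y^s)\in S\times\mathbb R$, $s\in(0,1]$, with two properties. For all $s$ we have $y^s<\sigma(\alpha^s)$. At every cluster point $(\alpha,y)$ of $\gamma(s)$ as $s\downarrow0$, we have $y>\sigma(\alpha)$.

One may read $y$ as a sure outside option. Along a cliff, the uncertain prospects are strictly better than this option at all times, yet strictly worse in every limit. If all roles are regular, average values are continuous and the intermediate value property holds.

To add players, we must say how a distance treats new coordinates. Let $c$ be a statistical distance on $X$, and let $Y$ be a nonempty compact metric space. For $p,q\in\Delta(X\times Y)$, set
$$c'(p,q)=\begin{cases}c(p_X,q_X)&\text{if } q=q_X\otimes q_Y\text{ and } p=p_X\otimes q_Y,\\ +\infty&\text{otherwise.}\end{cases}$$
The *lift* of $c$ to $X\times Y$ is $\tilde c=\min\{c',c^\infty\}$. Both functions in the minimum are lower semicontinuous, and $\tilde c$ vanishes exactly on the diagonal. So $\tilde c$ is a statistical distance, and
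$$W_{\tilde c}(h,q_X\otimes q_Y)=W_c\Big(\int h(\cdot,y)\,q_Y(dy),\ q_X\Big). \tag{2.3}$$
The player keeps her doubts about $X$ and trusts her model of $Y$.

**Definition 2.5.** An *extension* of $\mathcal F$ is a frame with roles $I^+\supseteq I$ such that:

1. each *incumbent* $i\in I$ keeps the action space $A_i$, and her distance is the lift of $c_i$ from $A_{-i}$ to the actions of all her opponents;
2. each new role is either regular or a *copy* of some $i\in I$. A copy of $i$ has an arbitrary compact metric action space, and her distance is the lift of $c_i$ from $A_{-i}$ to the actions of all her opponents.

Here $A_{-i}$ still denotes the product over $I\setminus\{i\}$. An extension thus introduces no new source of discontinuity. Every frame is an extension of itself.

## 2.3 A Characterization of Existence

**Theorem 2.6.** *For every frame $\mathcal F$, the following are equivalent.*

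*(i) $\mathcal F$ has the intermediate value property.*

*(ii) $\mathcal F$ has no cliff.*

*(iii) Every game on every extension of $\mathcal F$ has a R-NE.*

*(iv) Every game on every extension of $\mathcal F$ has a SCEM, for all feedback functions and aggregators.*

*If these conditions fail, there is a game without R-NE on an extension that adds only one copy of each incumbent and two neutral roles.*

*Proof.* Given in Appendix B. ∎

Sufficiency rests on a reduction to one dimension. Robust values can only drop in the limit, so their jumps cannot cancel in an average. A single average value therefore detects every discontinuity that matters for a given game. We treat this number as a free parameter and obtain a continuum of tentative equilibria. Condition (i) then finds a point of the continuum at which the parameter is correct.

For necessity, we turn a cliff into a map without fixed points. The added players elicit the average value through prices and steer the incumbents according to this map.

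The next example shows that extensions cannot be omitted from (iii).

**Example 2.7.** Let $I=\{1,2\}$, $|A_1|=2$ and $|A_2|=3$. Let $c_2=c^\infty$ and $c_1=\lambda(q)\mathrm{KL}$, where $\lambda=1$ at the uniform distribution $\bar q$ and $\lambda=2$ elsewhere. For nonconstant $h$, (1.1) and Jensen's inequality give
$$\lim_{q\to\bar q,\ q\neq\bar q}W_{c_1}(h,q)>W_{c_1}(h,\bar q).$$
So the frame has a cliff.

Nevertheless, every game on this frame has a R-NE. By (1.1), any Nash equilibrium of the bimatrix game $(-e^{-u_1/2},u_2)$ with $\alpha_2\neq\bar q$ is a R-NE. Suppose instead that a Nash equilibrium has $\alpha_2=\bar q$. Then all three actions of player 2 are optimal. Since $\Delta(A_2)$ has dimension two, we can move $\alpha_2$ slightly while keeping fixed the difference between the two expected payoffs of player 1. This gives a Nash equilibrium with $\alpha_2\ne\bar q$.

## 2.4 Regular Distances

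A statistical distance $c$ has *recovery sequences* if, whenever $q_n\to q$ and $c(p,q)<\infty$, there are $p_n\to p$ with $\limsup_n c(p_n,q_n)\le c(p,q)$. It obeys the *data processing inequality* if $c(pK,qK)\le c(p,q)$ for all $p,q$ and every Markov kernel $K$ from $X$ to itself.

**Lemma 2.8.** *Let $c$ be a statistical distance on $X$. If $c$ has recovery sequences, then $W_c(h,\cdot)$ is continuous on $\Delta(X)$ for every $h\in C(X)$. The converse holds if $c$ is convex in its first argument. Recovery sequences exist in each of the following cases:*

*(a) $c$ is continuous;*

*(b) $c$ obeys the data processing inequality;*

*(c) $X$ is finite and $c$ is jointly convex.*

*Proof.* Given in Appendix B. ∎

The equivalence in this lemma is a form of the continuity of convex conjugation (Mosco, 1971). Case (c) reflects the upper semicontinuity of convex functions on polytopes (Gale, Klee and Rockafellar, 1968). Combining the lemma with Theorem 2.6 gives the following.

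**Corollary 2.9.** *Suppose that each distance of a frame satisfies one of (a), (b), (c). Then every game on the frame has a R-NE, and it has a SCEM for all feedback functions and aggregators.*

Case (a) is Formenti's theorem. Case (b) contains his Kullback–Leibler lemma. It also covers positive multiples of the reverse Kullback–Leibler, $\chi^2$, Hellinger and total variation distances, and of the Rényi divergences of all orders in $(0,\infty]$. All of these are lower semicontinuous and obey data processing (Liese and Vajda, 1987; van Erven and Harremoës, 2014).

Regularity has an exact meaning of its own, which involves no extension.

**Theorem 2.10.** *Suppose that every role of $\mathcal F$ has at least two actions. Then the set of R-NE is nonempty and compact in every game on $\mathcal F$ if and only if all roles are regular.*

*Proof.* Given in Appendix B. ∎

## 2.5 Existence without Continuity

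The criterion can hold with one irregular player, but in a two-player frame it cannot hold with two.

**Theorem 2.11.** *Let $I=\{1,2\}$.*

*(i) If neither role is regular, the frame has a cliff. In particular, if $A_1=A_2$ and $c_1=c_2=c$, the conditions of Theorem 2.6 hold if and only if $W_c(h,\cdot)$ is continuous for every $h$. When $c$ is convex in its first argument, they hold if and only if $c$ has recovery sequences.*

*(ii) Suppose that role 2 is regular and $|A_2|=2$, and identify $\Delta(A_2)$ with $[0,1]$. Then the conditions of Theorem 2.6 are equivalent to:*

> *(Y) Every $q<1$ is the limit from the right, and every $q>0$ is the limit from the left, of a sequence $q_n\ne q$ such that $W_{c_1}(h,q_n)\to W_{c_1}(h,q)$ for all $h$.*

*Proof.* Given in Appendix B. ∎

**Example 2.12** (Cont. of Example 2.2). Replace the step function $\lambda$ by
$$\lambda(q)=2+\sin\frac1{q-1/2}\quad\text{for } q\ne\tfrac12,\qquad\lambda(\tfrac12)=1 .$$
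Role 1 is still irregular. The value of $H$ at $q=\frac12$ is $\log\frac95$, but it tends to $\log\frac94$ along the points where $\lambda=2$.

However, points where $\lambda=1$ approach $\frac12$ from both sides, so (Y) holds by (1.1). Every game on this frame, and on each of its extensions, has a R-NE. Continuity of robust values is thus not necessary for existence. If both players use this distance, Theorem 2.11(i) yields an extension on which existence fails.

## 2.6 Conclusions

Lower semicontinuity of statistical distances does not guarantee an equilibrium, and continuity of robust values is more than is needed. The intermediate value property is sufficient on every frame. It is also necessary once existence is required on extensions.

We have not characterized existence for all payoffs on a single frame without added players. Example 2.7 shows that the condition for that problem is strictly weaker. It also remains to characterize existence of SCEM under one fixed, partially informative feedback structure.

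# Appendix A

We prove four auxiliary lemmas here. The first and the last are known, and are included for completeness.

**Lemma A.1.** *Let $c$ be a statistical distance on $X$. The minimum defining $W_c(h,q)$ is attained and finite. We have $W_c(0,q)=0$ and $W_c(h+t,q)=W_c(h,q)+t$ for $t\in\mathbb R$. Moreover, $W_c$ is $1$-Lipschitz in $h$ and lower semicontinuous in $q$.*

*Proof.* The objective is lower semicontinuous on a compact set, and its minimum lies between $\min h$ and $\int h\,dq$. The claims about $h$ follow directly.

Let $q_n\to q$, with minimizers $p_n$. Pass to a subsequence that realizes $\liminf_n W_c(h,q_n)$ and along which $p_n\to p$. Lower semicontinuity of $c$ gives
$$\liminf_n W_c(h,q_n)\ge\int h\,dp+c(p,q)\ge W_c(h,q).\qquad ∎$$

**Lemma A.2.** *Let $\sigma$ be as in (2.2). If $\alpha^n\to\alpha$ and $\sigma(\alpha^n)\to\sigma(\alpha)$, then $W_i(\cdot,\alpha^n)\to W_i(\cdot,\alpha)$ uniformly on $\operatorname{supp}\mu_i$, for every $i$.*

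*Proof.* By Lemma A.1 and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which each $W_i(\cdot,\alpha^n)$ converges uniformly on $\operatorname{supp}\mu_i$. Call the limit $g_i$. Lower semicontinuity gives $g_i\ge W_i(\cdot,\alpha)$, and the hypothesis gives
$$\sum_i\int\big(g_i-W_i(\cdot,\alpha)\big)\,d\mu_i=0 .$$
Each integrand is continuous and nonnegative, so it vanishes on $\operatorname{supp}\mu_i$. All subsequential limits therefore equal $W_i(\cdot,\alpha)$. ∎

**Lemma A.3.** *Let $Z$ be a compact convex subset of a Hilbert space, and let $O\subseteq Z$ be relatively open. Let $E\subseteq Z$ be a continuum that meets both $O$ and $Z\setminus O$. Then there is a continuous path $\gamma:(0,1]\to O$ whose cluster points as $s\downarrow0$ all lie in $E\setminus O$.*

*Proof.* Rescale so that $Z$ has diameter at most $1$. The set $E\setminus O$ is nonempty and compact. Put $r(z)=\operatorname{dist}(z,E\setminus O)$.

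For $z\in E\cap O$, let $B_z$ be the open ball in $Z$ with center $z$ and radius $\frac12\operatorname{dist}(z,Z\setminus O)$. This radius is positive and at most $\frac12r(z)$. The ball is convex and contained in $O$.

For each integer $n\ge0$, cover the compact set $\{z\in E:2^{-n-1}\le r(z)\le2^{-n}\}$ by finitely many balls $B_z$ centered in it. Call these the balls of level $n$. On a ball of level $n$,
$$2^{-n-2}<r<2^{-n+1}. \tag{A.1}$$
The balls of all levels together cover $E\cap O$. Form a graph whose vertices are these balls, labeled by level, and join two of them when they intersect. By (A.1), every vertex has finite degree.

We claim that no component of this graph is finite. Otherwise, let $U$ be the intersection of $E$ with the union of the balls in a finite component. Then $U$ is nonempty and open in $E$, and $r$ is bounded away from zero on $U$. A point of $\overline U$ therefore lies in $E\cap O$, and so in one of the chosen balls. That ball meets $U$, so it belongs to the component. Hence $U$ is closed. Since $U\ne E$, this contradicts the connectedness of $E$.

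By König's lemma, there is an infinite path of distinct vertices $B_1,B_2,\dots$. Their levels tend to infinity. Choose $z_m\in B_m\cap B_{m+1}$, set $\gamma(1/m)=z_m$, and interpolate affinely. The segment $[z_m,z_{m+1}]$ lies in $B_{m+1}\subseteq O$. By (A.1), $r(\gamma(s))\to0$ as $s\downarrow0$. ∎

**Lemma A.4.** *Let $Z$ be a nonempty compact convex subset of a Hilbert space, and let $N>0$. Let $\Psi:Z\times[-N,N]\rightrightarrows Z$ have a closed graph and nonempty convex values. Then $E=\{(x,y):x\in\Psi(x,y)\}$ contains a continuum that meets both $\{y=-N\}$ and $\{y=N\}$.*

*Proof.* We follow Solan and Solan (2021). Suppose that no component of the compact set $E$ meets both ends. Then $E$ is the union of two disjoint compact sets $E_-\supseteq E\cap\{y=-N\}$ and $E_+\supseteq E\cap\{y=N\}$ (Nadler, 1992, Theorem 5.2).

Take a continuous $\psi:Z\times[-N,N]\to[-N,N]$ that equals $N$ on $E_-$ and $-N$ on $E_+$. By the Kakutani–Fan–Glicksberg theorem (Glicksberg, 1952), the correspondence $\Psi\times\{\psi\}$ has a fixed point $(x,y)$. This point lies in $E$. If it lies in $E_-$, then $y=N$, so it also lies in $E_+$. The other case is symmetric. Both contradict disjointness. ∎

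# Appendix B

The proofs below follow the order of the statements in Chapter 2.

### Proof of Theorem 2.6

Conditions (iii) and (iv) are equivalent by (2.1).

Suppose that (i) fails for an average value $\sigma$ and a continuum $E$. Choose $N$ with $E\subseteq Z=S\times[-N,N]$. The set $O=\{(\alpha,y)\in Z:y<\sigma(\alpha)\}$ is relatively open, and $y>\sigma(\alpha)$ on $E\setminus O$. Lemma A.3 then gives a cliff. So (ii) implies (i).

Steps 1–3 show that (i) implies (iii). Steps 4–6 show that (iii) implies (ii), and prove the last assertion of the theorem.

*Step 1: One average value controls the whole game.*

Assume (i), and fix a game on an extension with roles $I^+$. Put $S^+=\prod_{k\in I^+}\Delta(A_k)$ and $A^+=\prod_{k\in I^+}A_k$. For $x\in S^+$, let $x_I\in S$ be the incumbents' part of $x$. Let $w_k(a_k,x)$ be the robust value of action $a_k$ for role $k$ at $x$.

Suppose that $k$ is the incumbent $i$ or a copy of $i$. By (2.3),
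$$w_k(a_k,x)=W_i\big(h_k(a_k,x),x_I\big).$$
Here $h_k(a_k,x)\in C(A_{-i})$ is obtained from $u_k(a_k,\cdot)$ by integrating out, under $x$, the opponents of $k$ who are not in $I\setminus\{i\}$.

The function $(a_k,x,a_{-i})\mapsto h_k(a_k,x)(a_{-i})$ is continuous on a compact metric space, hence uniformly continuous. So $h_k:A_k\times S^+\to C(A_{-i})$ is continuous. The union of the ranges of $h_k$, over $i$ and her copies, is therefore compact. Let $\mu_i$ be a probability whose support is this union, and define $\sigma$ by (2.2).

For every $k\in I^+$, we claim that
$$x^n\to x,\quad \sigma(x^n_I)\to\sigma(x_I),\quad a_k^n\to a_k\quad\Longrightarrow\quad w_k(a_k^n,x^n)\to w_k(a_k,x). \tag{B.1}$$
For incumbents and copies, this follows from Lemma A.2 and the continuity of $h_k$. For a regular role, $w_k$ is jointly continuous, by regularity and the Lipschitz bound of Lemma A.1.

In particular, each $w_k(\cdot,x)$ is continuous. So $\mathrm{BR}(x)=\prod_k\operatorname{argmax}w_k(\cdot,x)$ is nonempty.

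*Step 2: A correspondence with one real parameter.*

Fix $N>\sup|\sigma|$. Let $\Gamma$ be the closure, in $S^+\times[-N,N]\times A^+$, of
$$\{(x,\sigma(x_I),a):x\in S^+,\ a\in\mathrm{BR}(x)\}.$$
By (B.1), we may pass to the limit in the best reply inequalities. This gives
$$(x,\sigma(x_I),a)\in\Gamma\quad\Longrightarrow\quad a\in\mathrm{BR}(x). \tag{B.2}$$

Let $P$ be the projection of $\Gamma$ on $S^+\times[-N,N]$. It is compact and contains every point $(x,\sigma(x_I))$. For $\zeta\in S^+\times[-N,N]$, define
$$B_k(\zeta)=\big\{a_k:\ (\zeta',a)\in\Gamma,\ \ \|\zeta-\zeta'\|=\operatorname{dist}(\zeta,P)\big\},$$
$$\Psi(\zeta)=\big\{x'\in S^+:\ \operatorname{supp}x'_k\subseteq B_k(\zeta)\text{ for all }k\big\}.$$

Since $\Gamma$ is compact, each $B_k$ has nonempty values and a closed graph. So $\Psi$ has nonempty convex values. Its graph is also closed: if measures converge weak*, each point in the support of the limit is a limit of points in their supports.

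*Step 3: The parameter is correct somewhere.*

By Lemma A.4, there is a continuum $E$ of pairs $(x,y)$ with $x\in\Psi(x,y)$ that meets both $\{y=-N\}$ and $\{y=N\}$. Its image under $(x,y)\mapsto(x_I,y)$ is a continuum with points strictly below and strictly above the graph of $\sigma$. By (i), some $\zeta=(x,y)\in E$ satisfies $y=\sigma(x_I)$.

This $\zeta$ belongs to $P$, so it is its own unique nearest point in $P$. By (B.2), every action in $B_k(\zeta)$ is a best reply of $k$ to $x$. Since $x\in\Psi(\zeta)$, the profile $x$ is a R-NE. This proves (iii).

*Step 4: A cliff gives a map without fixed points.*

Now let $(\sigma,\gamma)$ be a cliff, where $\sigma$ is given by measures $\mu_i$. Choose $N>0$ so that $|y^s|\le N$ for all $s$ and $\sum_i\int\|h\|_\infty\,\mu_i(dh)\le N$. Put $Z=S\times[-N,N]\times[0,1]$. Let $\Lambda\subseteq Z$ be the closure of $\{(\gamma(s),s):0<s\le1\}$.

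For $z=(\alpha,y,s)\in Z$ and $v\in[-N,N]$, define
$$F(z,v)=\Big((1-s)(\alpha,y)+s\,\gamma(s),\ \ \min\big\{1,\ \operatorname{dist}(z,\Lambda)+(y-v)^+\big\}\Big).$$
The term $s\gamma(s)$ is read as zero when $s=0$. The map $F$ takes values in $Z$. It is continuous because $\gamma$ is bounded and continuous. We claim that
$$z\neq F(z,\sigma(\alpha))\qquad\text{for every } z=(\alpha,y,s)\in Z. \tag{B.3}$$

Suppose that equality holds with $s>0$. The first component gives $(\alpha,y)=\gamma(s)$. Then $z\in\Lambda$ and $y<\sigma(\alpha)$, so the last component gives $s=0$. This is a contradiction.

Suppose that equality holds with $s=0$. The last component gives $z\in\Lambda$ and $y\le\sigma(\alpha)$. But $(\alpha,y,0)\in\Lambda$ means that $(\alpha,y)$ is a cluster point of the cliff, so $y>\sigma(\alpha)$. This contradiction proves (B.3).

*Step 5: The extension and the game.*

Let $\mathcal H_i=\operatorname{supp}\mu_i\cup\{0\}\subseteq C(A_{-i})$, with base point $0$. The probability $\nu_i=\frac12(\mu_i+\delta_0)$ has support $\mathcal H_i$. We add the following roles.

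- For each $i\in I$, a copy $i'$ of $i$ chooses $h_i\in\mathcal H_i$.
- A neutral *auctioneer* chooses $z\in Z$ and, for each $i$, functions $\pi_i\in\mathrm{Lip}(A_i)$ and $g_i\in\mathrm{Lip}(\mathcal H_i)$.
- A neutral *reporter* chooses $z'=(\alpha',y',s')\in Z$ and $v\in[-N,N]$.

All these action spaces are compact metric, and neutral roles are regular. So this is an extension. The payoffs are the continuous functions
$$u_i=\pi_i(a_i),\qquad u_{i'}=h_i(a_{-i})-g_i(h_i),$$
$$u_{\rm rep}=-\|z'-z\|^2-\Big(v-\sum_i\int g_i\,d\mu_i\Big)^2,$$
$$u_{\rm auc}=-\|z-F(z',v)\|^2+\sum_i\Big(\int\pi_i\,d\alpha_i'-\pi_i(a_i)\Big)+\sum_i\Big(g_i(h_i)-\int g_i\,d\nu_i\Big).$$

*Step 6: This game has no R-NE.*

Suppose that it has one. Let $\alpha_i$ and $\beta_i$ be the mixed actions of $i$ and $i'$. Let $\bar z$, $\bar\pi_i$ and $\bar g_i$ be the means of the auctioneer's choices. They belong to the compact convex sets $Z$, $\mathrm{Lip}(A_i)$ and $\mathrm{Lip}(\mathcal H_i)$.

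The reporter minimizes a mean squared error. She therefore plays the pure action
$$z'=\bar z,\qquad v=\sum_i\int\bar g_i\,d\mu_i. \tag{B.4}$$
This action is feasible because $|\bar g_i(h)|\le\|h\|_\infty$.

The auctioneer's expected payoff is then
$$-\|z-F(z',v)\|^2+\sum_i\int\pi_i\,d(\alpha_i'-\alpha_i)+\sum_i\int g_i\,d(\beta_i-\nu_i).$$
Every action in her support maximizes each term separately. The first term gives $\bar z=F(z',v)$, and so
$$z'=F(z',v). \tag{B.5}$$
The other terms are linear, so the means $\bar\pi_i$ and $\bar g_i$ maximize them too.

By (2.3), incumbent $i$ values the action $a_i$ at $\bar\pi_i(a_i)$. Hence $\int\bar\pi_i\,d\alpha_i=\max\bar\pi_i$. Together with the optimality of $\bar\pi_i$, this gives
$$D(\alpha_i',\alpha_i)=\int\bar\pi_i\,d(\alpha_i'-\alpha_i)\le0 .$$
Thus $\alpha'=\alpha$.

By (2.3) again, the copy $i'$ values $h\in\mathcal H_i$ at $e_i(h)=W_i(h,\alpha)-\bar g_i(h)$. Hence $\int e_i\,d\beta_i=\max e_i$. By Lemma A.1, the restriction of $W_i(\cdot,\alpha)$ to $\mathcal H_i$ belongs to $\mathrm{Lip}(\mathcal H_i)$. The optimality of $\bar g_i$ therefore gives $\int e_i\,d(\beta_i-\nu_i)\le0$, that is,
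$$\max e_i\le\int e_i\,d\nu_i .$$
Since $e_i$ is continuous and $\nu_i$ has full support, $e_i$ is constant. Since $e_i(0)=0$, we obtain $\bar g_i=W_i(\cdot,\alpha)$ on $\mathcal H_i$.

Now (B.4) gives $v=\sigma(\alpha)=\sigma(\alpha')$. So (B.5) contradicts (B.3). ∎

### Proof of Lemma 2.8

*Recovery sequences give continuity.* Let $q_n\to q$, and let $p$ attain $W_c(h,q)$. Take a recovery sequence $p_n$. Then
$$\limsup_nW_c(h,q_n)\le\limsup_n\Big(\int h\,dp_n+c(p_n,q_n)\Big)\le W_c(h,q).$$
Lemma A.1 supplies lower semicontinuity.

*The converse.* Let $c$ be convex in its first argument, and let every $W_c(h,\cdot)$ be continuous. Then $W_c$ is jointly continuous by Lemma A.1. Fix $q_n\to q$ and $p$ with $c(p,q)<\infty$. For $m\in\mathbb N$ and $q'\in\Delta(X)$,
$$\Phi_m(q'):=\min_{p'}\big\{mD(p',p)+c(p',q')\big\}=\max_{h\in\mathrm{Lip}(X)}\Big\{W_c(mh,q')-m\int h\,dp\Big\}.$$

To justify the equality, compare any $p'$ with $q'$. This shows that all the minima involved are attained in the compact convex set $\{p':c(p',q')\le m\operatorname{diam}X\}$. On that set, the function $m\int h\,d(p'-p)+c(p',q')$ is finite, convex and lower semicontinuous in $p'$, and affine and continuous in $h$. The minimax theorem of Sion (1958) therefore applies.

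The second expression shows that $\Phi_m$ is continuous. The first shows that $\Phi_m(q)\le c(p,q)$. We can thus choose $m_n\to\infty$ slowly enough that $\limsup_n\Phi_{m_n}(q_n)\le c(p,q)$. The corresponding minimizers $p_n$ satisfy $D(p_n,p)\to0$ and $\limsup_nc(p_n,q_n)\le c(p,q)$.

In the three remaining cases, fix $q_n\to q$ and $p$ with $c(p,q)<\infty$.

*Case (a).* Take $p_n=p$.

*Case (b).* Let $\varrho$ be the metric of $X$. Disintegrating optimal couplings of $q$ and $q_n$ gives kernels $K_n$ with $qK_n=q_n$. Put $e_n(x)=\int\varrho(x,x')\,K_n(x,dx')$. Then $\int e_n\,dq=D(q,q_n)\to0$.

Write $p=\varphi q+p^\perp$, where $\varphi\in L^1(q)$ and $p^\perp$ is carried by a $q$-null Borel set. On this null set, redefine $K_n(x,\cdot)=\delta_x$. This changes neither $qK_n$ nor $\int e_n\,dq$. The functions $e_n$ are uniformly bounded and tend to zero in $q$-measure. Hence
$$D(pK_n,p)\le\int e_n\,dp=\int e_n\varphi\,dq\longrightarrow0 .$$
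By data processing, $p_n=pK_n$ satisfies $c(p_n,q_n)\le c(p,q)$.

*Case (c).* Put $\varepsilon_n=\max_{x:\,q(x)>0}\big(1-q_n(x)/q(x)\big)$. Then $\varepsilon_n\in[0,1]$, $\varepsilon_n\to0$ and $q_n\ge(1-\varepsilon_n)q$. So $q_n=(1-\varepsilon_n)q+\varepsilon_nr_n$ for some $r_n\in\Delta(X)$. Let $p_n=(1-\varepsilon_n)p+\varepsilon_nr_n$. Then $p_n\to p$, and joint convexity gives $c(p_n,q_n)\le(1-\varepsilon_n)c(p,q)$. ∎

### Proof of Theorem 2.10

Suppose that all roles are regular. A R-NE exists by Theorem 2.6. The maps $(a_i,\alpha)\mapsto W_i(u_i(a_i,\cdot),\alpha)$ are continuous, and each support point of a weak* limit is a limit of support points. So the set of R-NE is closed in the compact set $S$.

Conversely, suppose that role $i$ is not regular. By Lemma A.1, after adding a constant to $h$, there are $h$ and $\alpha^n\to\alpha$ with
$$W_i(h,\alpha^n)>0>W_i(h,\alpha)\qquad\text{for all }n.$$
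Choose distinct $a^0,a^1\in A_i$ and a continuous $\theta:A_i\to[0,1]$ with $\theta(a^0)=0$ and $\theta(a^1)=1$. Let $u_j=0$ for $j\ne i$, and let
$$u_i(a)=\theta(a_i)h(a_{-i})-2\|h\|_\infty\,\theta(a_i)\big(1-\theta(a_i)\big).$$

For $t\in[0,1]$, Lemma A.1 gives $W_i(th,\cdot)\le W_i(h,\cdot)+(1-t)\|h\|_\infty$ and $W_i(th,\cdot)\le t\|h\|_\infty$. Averaging these bounds with weights $t$ and $1-t$ yields
$$W_i(u_i(a_i,\cdot),\cdot)\le\theta(a_i)\,W_i(h,\cdot),$$
with equality at $a^0$ and $a^1$.

So the profile in which $i$ plays $a^1$ and each $j\neq i$ plays $\alpha^n_j$ is a R-NE for every $n$. The limit of these profiles is not a R-NE, because $a^0$ is strictly better than $a^1$ there. The set of R-NE is therefore not compact. ∎

### Proof of Theorem 2.11

*Part (i).* Suppose that neither role is regular. By Lemma A.1, there is $\delta>0$ with the following property. For each $i$, with $j$ the other role, there are $h_i$ and $\alpha_j^n\to\alpha_j$ such that
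$$W_{c_i}(h_i,\alpha_j)=0,\qquad W_{c_i}(h_i,\alpha_j^n)>3\delta\quad\text{for all } n.$$
By lower semicontinuity, $W_{c_i}(h_i,\cdot)>-\delta$ on a ball around $\alpha_j$. We may assume that the whole sequence $(\alpha_j^n)$ lies in this ball.

Let $\sigma=W_1(h_1,\cdot)+W_2(h_2,\cdot)$. Join by segments the profiles
$$(\alpha_1^1,\alpha_2^1),\ (\alpha_1^2,\alpha_2^1),\ (\alpha_1^2,\alpha_2^2),\ (\alpha_1^3,\alpha_2^2),\ \dots$$
On each segment, one coordinate rests at a term of its sequence. One summand of $\sigma$ then exceeds $3\delta$ and the other exceeds $-\delta$, so $\sigma>2\delta$ along the path. The path converges to $(\alpha_1,\alpha_2)$, where $\sigma=0$. With the constant height $y^s=\delta$, it is a cliff.

If the two roles share one distance, they are both regular or both irregular. In the first case the intermediate value property holds, and in the second there is a cliff. The last claim of (i) follows from Lemma 2.8.

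*Part (ii).* Suppose that (Y) fails, say at $q$ from the right. Let $(h_k)$ be dense in $C(A_2)$. Consider the average values $\sigma_m=\frac1m\sum_{k\le m}W_{c_1}(h_k,\cdot)$.

If $\liminf_{q'\downarrow q}\sigma_m(q')=\sigma_m(q)$ for every $m$, then Lemma A.2 gives points $q_m\in(q,q+\frac1m)$ with
$$|W_{c_1}(h_k,q_m)-W_{c_1}(h_k,q)|<\tfrac1m\qquad\text{for all }k\le m.$$
By density and Lemma A.1, this is a sequence of the kind required in (Y), contrary to assumption. So there are $m$ and $y$ with $\liminf_{q'\downarrow q}\sigma_m(q')>y>\sigma_m(q)$. For small $\varepsilon>0$, the path $q^s=q+\varepsilon s$, with $\alpha_1$ fixed and constant height $y$, is a cliff.

Conversely, assume (Y) and suppose that there is a cliff. The term of role 2 in $\sigma$ is continuous, so we may subtract it from both $\sigma$ and $y^s$. Then $\sigma$ depends only on $q\in[0,1]$. Let $q^s$ be the corresponding coordinate of the path.

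It suffices to find $q$ and $s_n\to0$ with $q^{s_n}\to q$ and $\sigma(q^{s_n})\to\sigma(q)$. Indeed, any cluster point of $\gamma(s_n)$ then satisfies $y\le\sigma(q)$, which is impossible for a cliff.

If $q^s$ takes some fixed value at arbitrarily small $s$, we use those times. Otherwise $q^s$ converges to some $q$, since any number strictly between its lower and upper limits would be such a value. Moreover, on some interval $(0,s_0]$, the path $q^s$ avoids $q$ and so stays on one side of it.

Take the sequence $q_n$ that (Y) provides on that side. For large $n$, there is $s_n\in(0,s_0]$ with $q^{s_n}=q_n$. Since the path avoids $q$ on $(0,s_0]$, we have $s_n\to0$. Dominated convergence gives $\sigma(q_n)\to\sigma(q)$, as required. ∎
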